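\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{introtheorem}{Theorem}
\renewcommand{\theintrotheorem}{\Alph{introtheorem}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\AK}{\operatorname{AK}}
\newcommand{\MS}{\operatorname{MS}}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\angles}[1]{\langle #1 \rangle}
\newcommand{\ncl}[1]{\langle\!\langle #1 \rangle\!\rangle}

\title{How far supermoves can shorten Andrews--Curtis paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shehper et al.\ proposed shortening Andrews--Curtis trivializations by means of supermoves, chiefly the substitution of one relator into another.
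We show that, after one stabilization, every AC-trivial presentation with $n \geq 2$ generators can be trivialized by $O(n^2)$ substitutions, whatever its length.
Here one substitution may act on any number of occurrences in an unreduced spelling of a relator.
The order $n^2$ is optimal, and $74$ substitutions suffice for two generators.
If occurrences are replaced one at a time, the number of steps is not bounded by any function of the van Kampen area of the generators: we give AC-trivial Miller--Schupp presentations of length $L$ and area at most $31$ that need $\Theta(\log L)$ steps when stabilizations are free.
Finally, we deduce from a theorem of MacManus and Vankov that the number of stable moves inside one ``substitution and removal'' supermove has no computable bound.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

A search problem can be hard simply because its solutions are long.
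A common response is to bundle many elementary steps into one action, so that the solutions become shorter and the choice at each step becomes wider.
Before designing an algorithm around this exchange, one would like to know how much it can possibly gain.

The Andrews--Curtis conjecture \cite{AC} is a setting where this question can be answered.
It asserts that a few elementary moves on relators suffice to trivialize any balanced presentation of the trivial group.
Bridson and Lishak found presentations that can be trivialized, but only by a number of moves that outgrows every fixed tower of exponentials in their length \cite{Bridson, Lishak}.
In their study of the conjecture by reinforcement learning, Shehper et al.\ \cite{Shehper} suggested that composite moves, or \emph{supermoves}, might need far fewer steps.
Their basic example is \emph{substitution}, in which a relator $w^{-1}w'$ is used to replace occurrences of $w$ by $w'$ in another relator.

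Our first result is that the gain can be as large as possible: one extra generator removes all dependence on length.
Throughout, relators are elements of a free group and may be spelled by unreduced words, and one substitution may replace any number of occurrences (Definition~\ref{def:sub}).
We write $P^+$ for the presentation $P$ with a new generator $t$ and a new relator $t$.

\begin{introtheorem}\label{thm:A}
Let $P$ be an AC-trivial presentation with $n \geq 2$ generators.
Then $P^+$ can be trivialized by at most
\[
\tfrac{1}{2}(11n^2 + 15n) + 37
\]
substitutions, which is $74$ when $n = 2$.
No bound smaller than $n^2 - 1$ holds for all such $P$.
When $n = 2$, no constant bound holds with $P$ in place of $P^+$.
\end{introtheorem}

This is proven as Theorem~\ref{t:upper} and Proposition~\ref{p:sharp}.
It applies in particular to the examples of Bridson and Lishak.
The constant is smaller for the Akbulut--Kirby and Miller--Schupp series \cite{AK, MS},
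\begin{align*}
\AK(k) &= \angles{x, y \mid x^k = y^{k+1}, \ xyx = yxy}, \\
\MS(k, w) &= \angles{x, y \mid x^{-1} y^k x = y^{k+1}, \ x = w},
\end{align*}
where $w$ has exponent sum zero in $x$.
If a member of either series is AC-trivial, then one stabilization and $14$ substitutions trivialize it (Corollary~\ref{c:series}).

A search program needs a finite list of actions, and the substitutions implemented in \cite{TwoHump} insert a single copy of one relator into the other.
Such steps, along with conjugations by arbitrary words, are Bridson's \emph{dihedral moves}.
The lower bounds of \cite{Bridson, Lishak, MV} apply to them, and they all come from \emph{area}, the number of relators needed to prove that a generator is trivial.
Area does not distinguish Andrews--Curtis moves from Tietze moves, which also allow empty relators to be added and deleted.
Our second result is a lower bound that does distinguish them.
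It holds inside the family $\MS(1, w)$, all of whose members are AC-trivial by \cite{Shehper}.

\begin{introtheorem}\label{thm:B}
Let $u = x^3 y^4 x y^{-8}$ and, for $k \geq 2$, let
\[
Q_k = \MS(1, \, u^k x u^{-k} x^{-1}),
\]
a presentation of length $32k + 8$.
\begin{enumerate}[label=(\roman*)]
\item Both generators have area at most $31$. If empty relators may be added and deleted, then $54$ dihedral moves trivialize $Q_k$.
\item If they may not, then at least $\frac{1}{18} \log_2 k$ dihedral moves are needed, however many stabilizations are used.
\item With two stabilizations, $O(\log k)$ dihedral moves suffice.
\end{enumerate}
\end{introtheorem}

The three parts are proven as Proposition~\ref{p:area}, Theorem~\ref{t:lower} and Proposition~\ref{p:log}.
It follows that no procedure can turn van Kampen diagrams for the generators into a trivialization using a number of dihedral moves that depends only on the number of cells.
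The same is true for the stable conjecture.

Shehper et al.\ also use a second supermove, \emph{substitution and removal}, which eliminates a generator that one relator expresses in terms of the others.
They ask for a bound on the number of stable moves it contains \cite[Section 9.1]{Shehper}.
A recent undecidability theorem of MacManus and Vankov \cite{MV} leads quickly to a negative answer, given as Theorem~\ref{t:removal}.

\begin{introtheorem}\label{thm:C}
The number of stable AC-moves needed for one substitution and removal is not bounded by any computable function of the length, even for balanced presentations of the trivial group with three generators.
\end{introtheorem}

\subsection*{Outline}

In Section~\ref{sec:AC}, we define the moves and discuss earlier work.

In Section~\ref{sec:bounded}, we show how a spare relator compresses a whole path, and we prove Theorem~\ref{thm:A}.

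In Section~\ref{sec:single}, we turn to dihedral moves and prove Theorem~\ref{thm:B}.

In Section~\ref{sec:removal}, we prove Theorem~\ref{thm:C}.

Finally, Section~\ref{sec:limits} describes what these results leave open.

\section{Andrews--Curtis moves and supermoves}\label{sec:AC}

A presentation $\angles{x_1, \dots, x_n \mid r_1, \dots, r_n}$ with as many relators as generators is \emph{balanced}.
We regard the $r_i$ as elements of the free group on the $x_j$.
The \emph{length} of the presentation is the sum of their reduced lengths.
Its \emph{exponent matrix} has the exponent sum of $x_j$ in $r_i$ as its $(i,j)$ entry.
The \emph{AC-moves} are
\begin{enumerate}[label=(AC\arabic*)]
\item $r_i \to r_i r_j$, where $j \neq i$;
\item $r_i \to r_i^{-1}$;
\item $r_i \to x_j^{\pm 1} r_i x_j^{\mp 1}$.
\end{enumerate}
The \emph{stable} AC-moves also include
\begin{enumerate}[label=(AC\arabic*), start=4]
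\item adjoining a new generator $t$ together with the relator $t$;
\item the reverse of (AC4).
\end{enumerate}
We call (AC4) a \emph{stabilization}.
A presentation is \emph{trivial} if its relators are its generators, up to order and inversion.
It is \emph{AC-trivial} if AC-moves take it to a trivial presentation.
Any two trivial presentations on the same generators are related by AC-moves.

We write $\ncl{S}$ for the normal closure of $S$.
The next definition makes sense for tuples in any group.

\begin{definition}[Substitution]\label{def:sub}
A \emph{substitution} replaces one relator $r_i$ by $r_i c$, where $c \in \ncl{r_j}$ for a single index $j \neq i$.
\end{definition}

This is the substitution of \cite[Section 2]{Shehper}, provided that $r_i$ may be spelled by any word and that occurrences of $w^{-1}$ count as occurrences of $w$.
Indeed, let $r_j = w^{-1} w'$.
Replacing some occurrences of $w^{\pm 1}$ by $w'^{\pm 1}$ does not change $r_i$ modulo $\ncl{r_j}$.
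Conversely, each factor $g r_j^{\pm 1} g^{-1}$ of $c$ arises from the freely trivial word $g w^{-1} w g^{-1}$ by one such replacement.
A substitution is a composition of AC-moves, and its reverse is again a substitution.

Moves of this kind go back to the elementary M-transformations of Burns and Macedo\'nska \cite{BM}, which alter one relator modulo all the others.
Panteleev and Ushakov used a variant in computer searches \cite{PU}.
The least number of elementary M-transformations that turns a normally generating tuple into a generating tuple was named \emph{recalcitrance} in \cite{BHKMZ}, where it is shown to be at most $3$ for a large class of two-generator soluble groups.
That is the closest precedent for Theorem~\ref{thm:A} known to us.
We know of no earlier bound in free groups that is independent of the length.

If each occurrence is charged separately, we obtain the moves counted by Bridson \cite{Bridson}.
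For convenience we merge his conjugation and inversion moves.

\begin{definition}[Dihedral moves]
For an arbitrary word $g$, the \emph{dihedral moves} are
\begin{enumerate}[label=(D\arabic*)]
\item $r_i \to r_i \, g r_j^{\pm 1} g^{-1}$, where $j \neq i$;
\item $r_i \to g r_i^{\pm 1} g^{-1}$.
\end{enumerate}
\end{definition}

Inserting a conjugate of $r_j^{\pm 1}$ at any point of $r_i$ is one move (D1).
In particular, so is the replacement of a single occurrence of $w^{\pm 1}$ by $w'^{\pm 1}$.

The \emph{area} of a word is the least $A$ such that it is a product of $A$ conjugates of relators and their inverses.
If $m$ dihedral moves trivialize a presentation, then each generator has area at most $2^m$.
This remains true when stabilizations and empty relators are allowed \cite[Lemma 2.7 and Proposition 2.8]{Bridson}.
This inequality underlies the tower bounds of \cite{Bridson, Lishak}, as well as the non-recursive bound of \cite[Corollary D]{MV}, whose examples are not known to be AC-trivial.
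For his own examples, Bridson also gives an upper bound that is linear in the area of an auxiliary word \cite[Theorem E]{Bridson}.
Lackenby gives an upper bound on stable moves, in terms of length, for thickenable presentations \cite{Lackenby}.

Obstructions other than area are known outside the setting of the conjecture, for instance for presentations of $\Z \times \Z$ \cite{Barmak} and for moves that leave some relators fixed \cite{Sadofschi}.
Theorem~\ref{thm:B} concerns balanced presentations of the trivial group in which every relator may change.

\section{A bounded number of substitutions}\label{sec:bounded}

In this section, we prove Theorem~\ref{thm:A}.
We first use the extra relator to strip all conjugations from a given path, which leaves a basis of the free group.
We then trivialize that basis.

\subsection{Intuition}

Fix a sequence of AC-moves from $(x, y)$ to $(r_1, r_2)$.
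For $a, b \in F(x, y, t)$, let $T(a, b)$ be the pair obtained by running the same sequence from $(x, y)$, but conjugating by $a^{\pm 1}$ and $b^{\pm 1}$ wherever it conjugated by $x^{\pm 1}$ and $y^{\pm 1}$.
Then $T(x, y) = (r_1, r_2)$, while $T(1, 1)$ is a basis of $F(x, y)$.

Whatever $a$ and $b$ are, the pair $T(a, b)$ has normal closure $\ncl{x, y}$.
It can therefore be used to switch a third relator between $t$, $t x^{-1}$ and $t y^{-1}$.
The third relator can in turn be used to change $a$ and $b$:
\begin{align*}
\big(T(x, y), t\big)
&\to \big(T(x, y), t x^{-1}\big) \to \big(T(t, y), t x^{-1}\big) \\
&\to \big(T(t, y), t y^{-1}\big) \to \big(T(t, t), t y^{-1}\big) \\
&\to \big(T(t, t), t\big) \to \big(T(1, 1), t\big).
\end{align*}
Each arrow costs two substitutions, however long the original sequence was.

\subsection{Formalization}

Let $G$ be a group.
A \emph{path} in $G^n$ is a finite sequence of \emph{Nielsen moves} $q_i \to q_i q_j^{\pm 1}$ (with $j \neq i$) or $q_i \to q_i^{-1}$, and \emph{conjugations} $q_i \to g q_i g^{-1}$ with $g \in G$.

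Delete the conjugations from a path, and apply the remaining moves to the basis $(R_1, \dots, R_n)$ of an abstract free group.
We call the resulting basis the \emph{skeleton} of the path.
The skeleton is \emph{trivial} if it equals $(R_1, \dots, R_n)$.
A concatenation of paths with trivial skeletons has trivial skeleton.

\begin{proposition}[Spare relator]\label{p:spare}
Let $r = (r_1, \dots, r_n) \in G^n$ and $\rho \in G$ satisfy $\ncl{r_1, \dots, r_n, \rho} = G$.
If a path with trivial skeleton leads from $r$ to $r'$, then $(r, \rho)$ and $(r', \rho)$ are related by at most $2n(n+1)$ substitutions.
\end{proposition}

\begin{proof}
Let $g_1, \dots, g_m$ be the conjugating elements of the path, in order.
For $h = (h_1, \dots, h_m) \in G^m$, let $T(h)$ be the tuple obtained by running the path from $r$ with each $g_l$ replaced by $h_l$.
Put $H = \ncl{r_1, \dots, r_n}$.
We use three properties.
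\begin{enumerate}[label=(\alph*)]
\item $T(g_1, \dots, g_m) = r'$, and $T(1, \dots, 1) = r$ because the skeleton is trivial.
\item The entries of $T(h)$ have normal closure $H$, because every move preserves the normal closure.
\item If $K$ is a normal subgroup and $h \equiv h' \pmod K$ entry by entry, then $T(h) \equiv T(h') \pmod K$ entry by entry.
\end{enumerate}

Set $\rho_0 = \rho_{n+1} = \rho$ and $\rho_j = \rho r_j$ for $1 \leq j \leq n$, and let $K_j = \ncl{\rho_j}$.
The product $K_1 \cdots K_{n+1}$ is a normal subgroup containing $\rho$ and every $r_j$, so it equals $G$.
We may therefore write
\[
g_l = k_{l,1} \, k_{l,2} \cdots k_{l,n+1}, \qquad k_{l,j} \in K_j.
\]
For $0 \leq j \leq n+1$, let $h^{(j)}$ have entries $h^{(j)}_l = k_{l,1} \cdots k_{l,j}$, and put $q^{(j)} = T(h^{(j)})$.
By (a), we have $q^{(0)} = r$ and $q^{(n+1)} = r'$.
For $j = 1, \dots, n+1$, we perform the two steps
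\[
\big(q^{(j-1)}, \rho_{j-1}\big) \longrightarrow \big(q^{(j-1)}, \rho_j\big) \longrightarrow \big(q^{(j)}, \rho_j\big).
\]

For the first step, note that $\rho_{j-1}^{-1} \rho_j \in H$.
By (b),
\[
H = \ncl{q^{(j-1)}_1} \cdots \ncl{q^{(j-1)}_n},
\]
so $n$ substitutions into the last entry suffice.
For the second step, we have $h^{(j)} \equiv h^{(j-1)} \pmod{K_j}$.
By (c), each of the first $n$ entries changes by an element of $\ncl{\rho_j}$, which takes $n$ further substitutions.
\end{proof}

The spare relator plays the role of the extra row in Whitehead's lemma, and the factorization of the $g_l$ resembles the patching arguments of algebraic $K$-theory.

\subsection{Trivializing a basis}

We need two classical results.
An \emph{elementary matrix} is an integer matrix that agrees with the identity except possibly in one off-diagonal entry.

\begin{proposition}[Carter and Keller, \cite{CK}; see also {\cite[Section 4.1]{BHV}}]\label{p:CK}
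For $N \geq 3$, every matrix in $\SL_N(\Z)$ is a product of at most $\nu_N = \frac{1}{2}(3N^2 - N) + 36$ elementary matrices.
\end{proposition}

\begin{proposition}[Magnus, \cite{Magnus}]\label{p:Magnus}
Every basis of $F(x_1, \dots, x_N)$ whose exponent matrix is the identity is obtained from $(x_1, \dots, x_N)$ by finitely many transformations
\[
q_i \to q_j^{\pm 1} q_i q_j^{\mp 1}
\qquad \text{and} \qquad
q_i \to q_i \, q_j q_k q_j^{-1} q_k^{-1},
\]
where the indices in each transformation are distinct.
\end{proposition}

\begin{lemma}\label{l:basis}
Let $n \geq 2$.
Every basis of $F = F(x_1, \dots, x_{n+1})$, viewed as a tuple of relators, can be trivialized by at most $\nu_{n+1} + n + 2n(n+1)$ substitutions.
\end{lemma}

\begin{proof}
The substitution $q_i \to q_i q_j^e$ takes bases to bases, and it multiplies the exponent matrix on the left by an elementary matrix.
By Proposition~\ref{p:CK}, at most $\nu_{n+1}$ such substitutions produce a basis $c$ with exponent matrix $\operatorname{diag}(1, \dots, 1, \pm 1)$.
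Exchanging the names of $x_{n+1}$ and its inverse if necessary, we may assume that this matrix is the identity.

Take a sequence of transformations from $(x_1, \dots, x_{n+1})$ to $c$ as in Proposition~\ref{p:Magnus}, and consider its effect on the first $n$ entries.
\begin{enumerate}[label=(\roman*)]
\item A transformation with $i = n+1$ leaves them unchanged.
\item A transformation of the first kind with $i \leq n$ is a conjugation by an element of $F$.
\item In a transformation of the second kind with $i \leq n$, at least one of $j$ and $k$ is at most $n$. Call it $l$. Since
\[
q_j q_k q_j^{-1} q_k^{-1} = q_j \cdot (q_k q_j^{-1} q_k^{-1}) = (q_j q_k q_j^{-1}) \cdot q_k^{-1},
\]
the entry $q_i$ is multiplied by a conjugate of $q_l$ and then by a conjugate of $q_l^{-1}$. This is achieved by the Nielsen moves $q_i \to q_i q_l$ and $q_i \to q_i q_l^{-1}$, with conjugations of the $l$-th entry before, between and after them.
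\end{enumerate}
Each case gives a path in $F^n$ with trivial skeleton.
Hence such a path leads from $(x_1, \dots, x_n)$ to $(c_1, \dots, c_n)$.

In particular, $\ncl{c_1} \cdots \ncl{c_n} = \ncl{x_1, \dots, x_n}$.
This subgroup consists of all words with exponent sum zero in $x_{n+1}$, so it contains $c_{n+1}^{-1} x_{n+1}$.
Thus $n$ substitutions take $c$ to $(c_1, \dots, c_n, x_{n+1})$.
By Proposition~\ref{p:spare} with $\rho = x_{n+1}$, another $2n(n+1)$ substitutions take this tuple to $(x_1, \dots, x_{n+1})$.
\end{proof}

\subsection{Upper and lower bounds}

\begin{theorem}\label{t:upper}
If $P$ is AC-trivial with $n \geq 2$ generators, then $P^+$ can be trivialized by at most $\frac{1}{2}(11n^2 + 15n) + 37$ substitutions.
\end{theorem}

\begin{proof}
Let $r$ be the tuple of relators of $P$, and choose a path $\sigma$ from $x = (x_1, \dots, x_n)$ to $r$.
Let $\sigma_0$ be the sequence of Nielsen moves in $\sigma$, and let $b$ be the basis obtained by applying $\sigma_0$ to $x$.
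The reverse of $\sigma_0$, followed by $\sigma$, is a path from $b$ to $r$ with trivial skeleton.

Apply Proposition~\ref{p:spare} in $G = F(x_1, \dots, x_n, t)$ with $\rho = t$.
It shows that $2n(n+1)$ substitutions take $(r, t)$ to $(b, t)$, which is a basis of $G$.
Lemma~\ref{l:basis} completes the trivialization, and the total is
\[
4n(n+1) + n + \nu_{n+1} = \tfrac{1}{2}(11n^2 + 15n) + 37. \qedhere
\]
\end{proof}

The exponent matrix alone shows that this result has the right order of growth.

\begin{proposition}\label{p:sharp}
Suppose that $m$ substitutions trivialize $P^+$ for every AC-trivial $P$ with $n$ generators.
Then $m \geq n^2 - 1$.
Moreover, no fixed number of substitutions trivializes every AC-trivial $P$ with two generators.
\end{proposition}

\begin{proof}
Every $A \in \SL_n(\Z)$ is a product of elementary matrices, and so is the exponent matrix of an AC-trivial presentation.
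Any substitution multiplies the exponent matrix by an elementary matrix.
Hence $A \oplus (1)$ is a product of $m$ elementary matrices and one signed permutation matrix.
Reducing modulo a prime $p$ gives
\[
|\SL_n(\mathbb{F}_p)| \leq 2^{n+1} (n+1)! \, \big(n(n+1) p\big)^m.
\]
The left side is asymptotic to $p^{n^2 - 1}$ as $p \to \infty$, so $m \geq n^2 - 1$.

In the same way, a bound for two generators without stabilization would make every matrix in $\SL_2(\Z)$ a product of boundedly many elementary matrices.
This is well known to be false: $\SL_2(\Z)$ has a nonabelian free subgroup of finite index, so it is not a product of finitely many cyclic subgroups.
\end{proof}

\subsection{Application to the AK and MS series}

For these series we can avoid Proposition~\ref{p:CK}.

\begin{corollary}\label{c:series}
If $\MS(k, w)$ is AC-trivial, then $13$ substitutions trivialize $\MS(k, w)^+$.
If $\AK(k)$ is AC-trivial, then $14$ substitutions trivialize $\AK(k)^+$.
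\end{corollary}

\begin{proof}
Up to the signs of their rows, the exponent matrices are
\[
\begin{pmatrix} 0 & -1 \\ -1 & e \end{pmatrix}
\qquad \text{and} \qquad
\begin{pmatrix} k & -k-1 \\ 1 & -1 \end{pmatrix},
\]
where $e$ is the exponent sum of $y$ in $w$.
One substitution in the first case, and two in the second, give an AC-trivial pair $r$ whose exponent matrix is a signed permutation matrix.
Let $q$ be the relators of the trivial presentation with this exponent matrix, and choose a path from $q$ to $r$.

The skeleton of this path has the identity as its exponent matrix.
By Proposition~\ref{p:Magnus} with $N = 2$, it equals $(v R_1 v^{-1}, v R_2 v^{-1})$ for some word $v$ in $R_1, R_2$.
Append Nielsen moves whose skeleton is $(v^{-1} R_1 v, v^{-1} R_2 v)$.
They conjugate both entries of $r$, and we undo this by appending two conjugations.
The result is a path from $q$ to $r$ with trivial skeleton.
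By Proposition~\ref{p:spare}, $12$ substitutions take $(r, t)$ to $(q, t)$.
\end{proof}

\section{Single substitutions in the Miller--Schupp series}\label{sec:single}

In this section, we prove Theorem~\ref{thm:B}.
Recall that $u = x^3 y^4 x y^{-8}$.
The relators of $Q_k$ are the reduced words
\[
r = x^{-1} y x y^{-2}, \qquad s_k = u^k x u^{-k} x^{-2},
\]
of lengths $5$ and $32k + 3$.
The word $u$ is chosen so that it equals $x^4$ modulo $r$, its exponent sums are divisible by $4$, and its copies cannot overlap.

\subsection{Bounded area}

The short proof of triviality relies on the fact that $u$ commutes with $u^k$, which uses no relators.

\begin{proposition}\label{p:area}
In $Q_k$, the generators $x$ and $y$ have area at most $15$ and $31$, respectively.
If empty relators may be added and deleted, then $54$ dihedral moves trivialize $Q_k$.
\end{proposition}

\begin{proof}
Write $a \approx_j b$ if $a^{-1} b$ has area at most $j$.
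This relation is preserved by multiplication on either side.
Since
\begin{equation}\label{eq:u}
x^{-4} u = (r y^2)^4 y^{-8}
\end{equation}
is a product of four conjugates of $r$, we have $u \approx_4 x^4$.
The relator $s_k$ gives $u^k x^j u^{-k} \approx_j x^{2j}$ for $j \geq 1$.
Therefore
\[
x^8 \approx_4 u^k x^4 u^{-k} \approx_4 u^k u u^{-k} = u \approx_4 x^4,
\]
and so $x^4 \approx_{12} 1$.
Next, $u^k x^2 u^{-k} \approx_2 x^4$ gives $x^2 \approx_{14} 1$, and $u^k x u^{-k} \approx_1 x^2$ gives $x \approx_{15} 1$.
Finally, $y^2 \approx_1 x^{-1} y x \approx_{30} y$ gives $y \approx_{31} 1$.

For the second claim, add two empty relators and turn them into $x$ and $y$ by $15 + 31$ moves.
The words $r$ and $s_k$ are products of five and three conjugates of letters, respectively.
So eight more moves make them empty, and they can be deleted.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{t:lower}
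Any trivialization of $Q_k$ by dihedral moves and the moves \textup{(AC4)} and \textup{(AC5)} contains at least $\frac{1}{18} \log_2 k$ dihedral moves.
\end{theorem}

Since $Q_k$ is AC-trivial, no invariant of the moves can prove this.
We use a family of maps on the free group which are not homomorphisms in general.
For any short sequence of moves, one of these maps respects every multiplication in the sequence and still detects the long power $u^k$.
A determinant then gives a contradiction.

The ingredients have well-known origins.
Treating the exponents of a periodic word as unknowns in a linear system is the method behind bounds on the exponent of periodicity in word equations \cite{Bulitko, KP}.
Applying an odd function to exponents is the device used in Rolli's quasimorphisms \cite{Rolli}.
The determinant is modeled on Metzler's bias invariant \cite{Metzler} and on Lustig's invariant of Nielsen equivalence \cite{Lustig}.

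\subsubsection{Blocks}

Let $F$ be a free group on $N$ letters that include $x$ and $y$.
An \emph{occurrence} in a reduced word is a subword, at a specified position, equal to $u$ or $u^{-1}$.

Distinct occurrences never overlap.
An overlap of two occurrences of the same sign would give a nonempty proper suffix of $u$ that is also a prefix.
It would end in $y^{-1}$ and so, being a prefix, begin with $x^3$.
But $x^3$ appears in $u$ only at the start.
An overlap of occurrences of opposite signs would give a nonempty reduced word equal to its own inverse, which is also impossible.

A \emph{block} is a maximal run of adjacent occurrences.
Adjacent occurrences in a reduced word have the same sign, so a block has the form $u^e$ with $e \neq 0$.
Thus every reduced word has a unique decomposition
\[
w = g_0 \, u^{e_1} g_1 \cdots u^{e_l} g_l
\]
in which the $u^{e_i}$ are its blocks.

Let $\Lambda = (\Z/4)[z, z^{-1}]$, and let $W = \Lambda^N \rtimes \angles{z}$, where $\angles{z}$ is infinite cyclic and conjugation by $z$ acts on $\Lambda^N$ as multiplication by $z$.
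Let $\pi \colon F \to \Lambda^N \leq W$ be the homomorphism sending each letter $a$ to the corresponding basis vector $\mathbf{e}_a$.
Then $\pi(u) = 4 \mathbf{e}_x - 4 \mathbf{e}_y$ is the identity of $W$.
For an odd function $\lambda \colon \Z \to \Z$, define $\Phi_\lambda \colon F \to W$ by
\[
\Phi_\lambda(w) = \pi(g_0) \, z^{\lambda(e_1)} \, \pi(g_1) \cdots z^{\lambda(e_l)} \, \pi(g_l).
\]
Since $\lambda$ is odd, we have $\lambda(0) = 0$ and $\Phi_\lambda(w^{-1}) = \Phi_\lambda(w)^{-1}$.

\subsubsection{Constraints}

By a \emph{constraint} on $\lambda$ we mean an equation
\[
\lambda(e) = \lambda(e') + \lambda(e''), \qquad \text{where } e, e', e'' \in \Z \text{ and } |e - e' - e''| \leq 1.
\]

\begin{lemma}\label{l:constraints}
For any $a, b \in F$ there is a set of at most three constraints such that $\Phi_\lambda(ab) = \Phi_\lambda(a) \Phi_\lambda(b)$ for every odd $\lambda$ satisfying them.
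\end{lemma}

\begin{proof}
First let $w = pq$ be a concatenation without cancellation.
We show that one constraint ensures $\Phi_\lambda(w) = \Phi_\lambda(p) \Phi_\lambda(q)$.

If the cut between $p$ and $q$ is not strictly inside a block of $w$, then the blocks of $w$ are those of $p$ and those of $q$, and no constraint is needed.
Otherwise the cut divides a block as
\[
u^e = (u^{e'} v)(v' u^{e''}),
\]
where either $v$ and $v'$ are both empty, or both are nonempty and $v v' = u^{\pm 1}$.
In both cases $|e - e' - e''| \leq 1$.
The blocks of $p$ and $q$ are the other blocks of $w$, together with $u^{e'}$ and $u^{e''}$ when these are nonempty.
So $\Phi_\lambda(p) \Phi_\lambda(q)$ is obtained from $\Phi_\lambda(w)$ by replacing the factor $z^{\lambda(e)}$ by
\[
z^{\lambda(e')} \, \pi(v v') \, z^{\lambda(e'')} = z^{\lambda(e') + \lambda(e'')}.
\]
Thus one constraint suffices.

In general, write $a = pc$, $b = c^{-1} q$ and $ab = pq$, all three without cancellation.
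Under the three corresponding constraints,
\[
\Phi_\lambda(a) \Phi_\lambda(b) = \Phi_\lambda(p) \Phi_\lambda(c) \Phi_\lambda(c)^{-1} \Phi_\lambda(q) = \Phi_\lambda(ab). \qedhere
\]
\end{proof}

\begin{lemma}\label{l:linear}
Given at most $M$ constraints and an integer $k > 4^M$, there is an odd function $\lambda \colon \Z \to \Z$ that satisfies the constraints and has $\lambda(k) \neq 0$.
\end{lemma}

\begin{proof}
Let $V$ be the rational vector space with basis $[1], [2], \dots$, and put $[0] = 0$ and $[-e] = -[e]$.
Each constraint gives a vector $[e] - [e'] - [e'']$ with integer coordinates and $\ell^1$-norm at most $3$.
The linear functional $\mu$ defined by $\mu([e]) = e$ has absolute value at most $1$ on each of these vectors.

Suppose that $[k]$ lies in their span.
Then $[k] = \sum_{i=1}^d c_i v_i$ for linearly independent constraint vectors $v_1, \dots, v_d$, with $1 \leq d \leq M$.
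Choose $d$ coordinates on which the $v_i$ have nonzero determinant, and solve for $c_i$ by Cramer's rule.
The denominator is a nonzero integer.
The numerator is at most $3^{d-1}$ in absolute value, because a determinant is bounded by the product of the $\ell^1$-norms of its columns.
Hence
\[
k = \mu([k]) \leq \sum_{i=1}^d |c_i| \leq d \cdot 3^{d-1} \leq 4^d \leq 4^M,
\]
a contradiction.

So some linear functional vanishes on all the constraint vectors but not on $[k]$.
Only finitely many coordinates are involved, so we may take it to vanish on the other basis vectors, and then scale it to have integer values on the basis.
Let $\lambda(e)$ be its value on $[e]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Consider a trivialization with $m$ dihedral moves.
Give every added generator a fresh name, perform all moves (AC4) at the start, and omit all moves (AC5).
We obtain $m$ dihedral moves in a fixed free group $F = F(x, y, t_1, \dots, t_{N-2})$, leading from $(r, s_k, t_1, \dots, t_{N-2})$ to a trivial presentation.

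Apart from inversions, each dihedral move involves at most three multiplications in $F$.
By Lemma~\ref{l:constraints}, at most $9m$ constraints ensure that $\Phi_\lambda$ respects all of these multiplications.
Suppose that $k > 4^{9m}$.
By Lemma~\ref{l:linear}, we can satisfy the constraints with $d = \lambda(k) \neq 0$.

The blocks of $s_k$ are $u^k$ and $u^{-k}$, and the other initial relators have no blocks.
Their images therefore lie in $\Lambda^N$, and in additive notation they are
\[
\Phi_\lambda(r) = -\mathbf{e}_y, \qquad
\Phi_\lambda(s_k) = (z^d - 2) \, \mathbf{e}_x, \qquad
\Phi_\lambda(t_i) = \mathbf{e}_{t_i}.
\]
Conjugation by any element of $W$ acts on $\Lambda^N$ as multiplication by a power of $z$.
By induction along the sequence, the images of all later relators also lie in $\Lambda^N$.
At each stage, regard them as the rows of an $N \times N$ matrix over the commutative ring $\Lambda$.

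A move (D1) adds a multiple of one row to another.
A move (D2) multiplies a row by $\pm z^a$ for some $a \in \Z$.
So the determinant changes only by factors $\pm z^a$.
It begins as $\pm(z^d - 2)$.
It ends as $\pm 1$, because the final matrix is a signed permutation matrix.
Hence $z^d - 2 = \pm z^a$ for some $a$.
But $d \neq 0$ and $2 \neq 0$ in $\Z/4$, so the left side has two nonzero coefficients.
This contradiction shows that $k \leq 4^{9m}$, that is, $m \geq \frac{1}{18} \log_2 k$.
\end{proof}

\subsection{A matching upper bound}

The obvious trivialization of $Q_k$ replaces the $2k$ copies of $u^{\pm 1}$ by $x^{\pm 4}$ one at a time.
Two extra generators allow them to be replaced in large groups.

\begin{proposition}\label{p:log}
After two stabilizations, $Q_k$ can be trivialized by $O(\log k)$ dihedral moves.
\end{proposition}

\begin{proof}
Let $t_1, t_2$ be the new generators.
Define words $f_1 = t_1$, $f_2 = t_2$ and $f_{j+2} = f_j f_{j+1}$.
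Let $\phi_j$ be the length of $f_j$, which is the $j$-th Fibonacci number.
For $g \in F(x, y)$, put $E_j(g) = f_j g^{-\phi_j}$.
Then
\[
E_{j+2}(g) = \big(f_j E_{j+1}(g) f_j^{-1}\big) E_j(g),
\]
so one move exchanges $E_j(g)$ and $E_{j+2}(g)$ when $E_{j+1}(g)$ is a relator.

Write $k = \phi_{j_1} + \dots + \phi_{j_l}$ with distinct indices, all at most $J = O(\log k)$, and let $f = f_{j_1} \cdots f_{j_l}$.
Suppose that the last two relators are $E_1(g)$ and $E_2(g)$, and that the second relator is $g^k x g^{-k} x^{-2}$.
Pass successively to $E_3(g), \dots, E_J(g)$.
While $E_{j_i}(g)$ is present, use two moves to replace the $i$-th factor $g^{\phi_{j_i}}$ of $g^k$ by $f_{j_i}$, and the matching factor of $g^{-k}$ by $f_{j_i}^{-1}$.
Then return to $E_1(g)$ and $E_2(g)$.
In $O(J)$ moves, this performs the reversible exchange
\begin{equation}\label{eq:exchange}
g^k x g^{-k} x^{-2} \longleftrightarrow f x f^{-1} x^{-2}
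\end{equation}
and leaves the other relators as they were.

By the proof of Proposition~\ref{p:area}, the word $u$ has area at most $16$.
So $32$ moves turn the relators $t_1, t_2$ into $E_1(u), E_2(u)$.
Apply \eqref{eq:exchange} with $g = u$.
By \eqref{eq:u}, eight moves using $r$ turn $E_1(u), E_2(u)$ into $E_1(x^4), E_2(x^4)$.
Now apply \eqref{eq:exchange} backwards with $g = x^4$.
We arrive at
\[
\angles{x, y, t_1, t_2 \mid x^{-1} y x y^{-2}, \ x^{-1}, \ t_1 x^{-4}, \ t_2 x^{-4}}.
\]
Ten moves using the second relator delete the letters $x^{\pm 1}$ from the other three, and the result is trivial.
\end{proof}

\section{The cost of substitution and removal}\label{sec:removal}

Suppose that a balanced presentation of the trivial group has a relator $t^{-1} w$, where the generator $t$ does not occur in $w$.
Substitution and removal replaces $t$ by $w$ everywhere, and discards this generator and this relator.
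It can always be realized by stable AC-moves \cite[Section 9.1]{Shehper}.
We show that its cost has no computable bound even when $w$ is a single letter and $t$ occurs nowhere else.

\begin{proposition}[MacManus and Vankov, {\cite[Theorem B]{MV}}]\label{p:MV}
No algorithm decides whether a presentation with two generators and two relators defines the trivial group.
\end{proposition}

The deduction below adapts the proof of \cite[Corollary D]{MV}.
The difference is that here the sequence of moves is known to exist.

\begin{theorem}\label{t:removal}
There is no computable function $f$ with the following property: whenever $P' = \angles{x, y \mid r_1, r_2}$ has length $L$ and presents the trivial group, at most $f(L)$ moves of types \textup{(D1)}, \textup{(D2)}, \textup{(AC4)} and \textup{(AC5)} take
\[
P = \angles{x, y, t \mid r_1, r_2, t^{-1} x}
\]
to $P'$.
\end{theorem}

\begin{proof}
Suppose that $f$ exists, and let $P'$ present the trivial group.
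A sequence of moves from $P$ to $P'$ must remove at least one of $x, y, t$.
Consider such a sequence of at most $f(L)$ moves, up to the first such removal.
Let $\theta$ be the homomorphism to $F(x, y)$ that fixes $x$ and $y$, sends $t$ to $x$, and kills every generator added along the way.

Initially the image under $\theta$ of each relator has area at most $1$ over $P'$, and each move at most doubles the largest of these areas.
Just before a generator is removed, it is itself a relator.
Hence $x$ or $y$ has area at most $2^{f(L)}$ over $P'$.

Now take any presentation with two generators, two relators and length $L$.
Check whether its abelianization is trivial.
Also check, by listing van Kampen diagrams, whether $x$ or $y$ has area at most $2^{f(L)}$.
If the group is trivial, both tests succeed.
If both succeed, the group is cyclic and perfect, and so trivial.
This contradicts Proposition~\ref{p:MV}.
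\end{proof}

\section{Limitations and extensions}\label{sec:limits}

Theorem~\ref{thm:A} compresses a path that is already known.
It gives no method for finding one, and it settles no potential counterexample.
It shows that, for unrestricted substitutions with one spare generator, the whole difficulty of the search can be moved from the number of steps into the choice of each step.

The use of unreduced spellings is essential.
Suppose that only occurrences visible in reduced words may be replaced.
Then a substitution in a presentation of length $L$ consists of $O(L)$ dihedral moves and produces a presentation of length $O(L^2)$.
A bounded number of such substitutions would amount to polynomially many dihedral moves, which the examples of \cite{Bridson, Lishak} rule out.

Two questions remain open.
First, the need for a stabilization in Proposition~\ref{p:sharp} comes entirely from the exponent matrix.
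We do not know whether boundedly many substitutions take every AC-trivial pair to a basis of $F(x, y)$ without stabilizing.
Second, our determinant needs a periodic word whose exponent sums have a common factor.
It says nothing about a family $\MS(k, w)$ with $w$ fixed and $k$ growing, where the periodic word is $y$.
An unbounded lower bound on dihedral moves for such a family would need a new obstruction.

\end{document}
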